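# Bandwidth Gaps in Non-Parametric Modeling of Ranked Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel estimators for full and partial rankings are mixtures of Mallows kernels with a common inverse scale $c$. We ask when such a mixture can reproduce a wider Mallows model, with inverse scale $b<c$. For fixed $b$ and $c$, either an exact mixture exists for every number of items $n$, or the total variation distance to every mixture tends to 1 exponentially fast in $n$. For large $c$ the transition occurs at $c-b=\log 3.2336\ldots+o(1)$, a constant that comes from the partial theta function. For sufficiently small $c$ the gap is exponential: every $b$ with $e^{-1/(2c)}\le b<c$ is out of reach, while every $b\le e^{-6-58/c}$ is attained. The lower bounds hold for all sample sizes, weights and censoring schemes.

**Keywords:** ranked data, kernel smoothing, deconvolution, comparison of experiments

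## 1. Introduction

A Gaussian density is a mixture of Gaussian kernels of any smaller width. Rankings behave differently. For example, take $n=3$ items and the Mallows model centered at $1\prec2\prec3$ with inverse scale $b=1.6$. It has a unique expansion in the six narrower kernels with inverse scale $c=2$, and the kernel centered at

$$3\prec2\prec1$$

receives a negative weight. In this paper we study how far this obstruction extends and what it costs when $n$ is large.

The question arises from the estimator of Lebanon and Mao (2008), which averages Mallows kernels (Mallows, 1957) over all permutations consistent with the observed partial rankings. They bound its bias for smooth populations, and they observe that censoring the data acts much like additional smoothing. It is natural to try to strengthen both conclusions. One could reweight or move the kernels to remove the bias, at least when the population is much smoother than the kernel. One could also look for a censoring scheme that reproduces a prescribed wider kernel. Either plan produces a mixture of kernels with inverse scale $c$, so the basic test is whether a wider Mallows model is close to such a mixture.

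The closest earlier work concerns the kernel matrix at a single scale. Bożejko and Speicher (1991) and Zagier (1992) proved that it is positive definite, and its inverse was studied by Zagier (1992), Meljanac and Svrtan (1996) and Duchamp et al. (1997). Liu and Moitra (2018) used Zagier's determinant, together with tests on blocks of items, to separate mixtures with few components; see also Mao and Wu (2022). Invertibility provides a unique signed expansion but does not determine its signs. For diffusion kernels on permutations (Kondor and Barbosa, 2010) the signs are nonnegative by the semigroup property. We know of no earlier result that determines them for the Mallows kernel.

Call $b\in[0,c)$ *attainable* from $c$ if an exact mixture exists for every $n$. We prove the following.

(1) If a fixed $b$ is not attainable from a fixed $c$, then every mixture is at total variation distance $1-e^{-\Omega(n)}$ from the target, whatever its number of components (Section 4).

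(2) For sufficiently small $c$, no $b\in[e^{-1/(2c)},c)$ is attainable (Section 5).

(3) For every $c$, all $b\le e^{-6-58/c}$ are attainable. Thus (2) is optimal up to the constant in the exponent (Section 5).

(4) Let $\Lambda=3.2336\ldots$ be the constant of Katkova et al. (2003). For each $\varepsilon>0$ and sufficiently large $c$, the value $b$ is attainable if $c-b\ge\log\Lambda+\varepsilon$ and is not attainable if $c-b\le\log\Lambda-\varepsilon$ (Section 6).

In terms of the bandwidth $h=1/c$, a wide Mallows kernel can be widened by mixing only to bandwidths exponential in $h$.

The next two sections derive the identities on which all four results rest. Two estimates needed for the constructions are proved in Appendix A.

## 2. Permutations and Shuffles

We write a ranking as a *word*, that is, a list of distinct positive integers from most to least preferred. The length of $w$ is $|w|$, its reversal is $\bar w$, and $uv$ denotes concatenation. Kendall's tau $d(w,w')$ counts the pairs that two words on the same letters order differently. The increasing word is $e$, and $\operatorname{inv}(w)=d(w,e)$.

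Throughout, $0\le b<c$, $q=e^{-c}$ and $r=e^{-b}$. We use the notation

$$[n]=\frac{1-q^n}{1-q},\qquad [n]!=\prod_{j=1}^n[j],\qquad \binom nj_q=\frac{[n]!}{[j]!\,[n-j]!},\qquad (a)_n=\prod_{j=0}^{n-1}(1-aq^j).$$

We also set $\Gamma=1/(q)_\infty$. Comparing $\log\Gamma$ with an integral gives

$$(1-q)^{-1}\le\Gamma\le e^{\pi^2/(6c)}.$$

The finite and infinite $q$-binomial theorems that we use can be found in Gasper and Rahman (2004).

The smoothing operator on the orderings of $n$ given letters is

$$Kg(w)=\frac1{[n]!}\sum_{w'}q^{d(w,w')}g(w').$$

It is symmetric and doubly stochastic, and it commutes with reversal and with relabeling of the letters.

Suppose $f=Kg$, and split the letters into sets $U$ and $V$. For orderings $u$ of $U$ and $v$ of $V$, let $\operatorname{Sh}(u,v)$ be the set of their interleavings. Let $g_{U,V}$ be obtained from $(u,v)\mapsto f(uv)$ by applying $K^{-1}$ in each argument. If $U$ or $V$ is empty, $g_{U,V}$ means $g$.

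The following identities are standard (compare Bożejko and Speicher, 1994; Duchamp et al., 1997). We include a short proof.

**Proposition 1** *The operator $K$ is invertible, and*

$$\sum_{w'\in\operatorname{Sh}(u,v)}q^{d(uv,w')}g(w')=\binom n{|u|}_q\,g_{U,V}(u,v).\tag{1}$$

*For every word $w$ of length $n\ge1$,*

$$\sum_{w=uv}(-1)^{|u|}q^{\binom{|u|}2}\binom n{|u|}_q\,g_{U,V}(\bar u,v)=0,\tag{2}$$

*where $U,V$ are the letter sets of $u,v$. The two extreme terms of (2) are $g(w)$ and $\sigma_ng(\bar w)$, with $\sigma_n=(-1)^nq^{\binom n2}$.*

**Proof** The case $n=1$ is immediate. Let $n\ge2$ and assume invertibility for fewer letters. If $w'\in\operatorname{Sh}(u,v)$ and $u',v'$ are any orderings of $U,V$, then

$$d(u'v',w')=d(u',u)+d(v',v)+d(uv,w').$$

Applying $K$ in both arguments to the left side of (1) therefore gives $\binom n{|u|}_qf(u'v')$. This proves (1).

By (1), the term of (2) with $|u|=j$ equals $(-1)^j\sum_{w'\in\operatorname{Sh}(\bar u,v)}q^{d(w,w')}g(w')$. Each such $w'$ starts with $w_j$ or $w_{j+1}$. The words starting with $w_{j+1}$ are the same in terms $j$ and $j+1$, so the sum telescopes to zero.

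Finally, if $f=0$ then (2) gives $g(w)=-\sigma_ng(\bar w)=\sigma_n^2g(w)$. Hence $g=0$. ■

## 3. The Mallows Model and its Deconvolution

Let $p_{c,\kappa}(w)\propto e^{-c\,d(w,\kappa)}$ be the Mallows model with center $\kappa$, and write $p_b=p_{b,e}$.

**Definition 1** *A value $b\in[0,c)$ is attainable from $c$ if, for every $n$, the model $p_b$ on $n$ items is a convex combination of the kernels $p_{c,\kappa}$.*

By Proposition 1, the only candidate for the weights is $\mu=K^{-1}p_b$, and these weights sum to one. With $g=K^{-1}r^{\operatorname{inv}}$, define

$$F(w)=\frac{r^{-\operatorname{inv}(w)}g(w)}{[\,|w|\,]!},\qquad x=q/r,\qquad s=qr.$$

The function $F$ depends only on the relative order of the letters, and it equals 1 on words of length at most 1. It has the same sign as $\mu$. Thus $b$ is attainable exactly when $F\ge0$ on all words.

Define $(P*Q)(w)=\sum_{w=uv}P(u)Q(v)$. Functions with value 1 at the empty word form a group under this product. In $r^{\operatorname{inv}(uv)}$, the contribution of pairs split between $u$ and $v$ depends only on $U$ and $V$. Dividing (2) by $[n]!\,r^{\operatorname{inv}(w)}$ therefore shows that the $*$-inverse of $F$ is

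$$G(u)=(-1)^jq^{\binom j2}\frac{r^{-\operatorname{inv}(u)}g(\bar u)}{[j]!}=(-1)^jx^{\operatorname{inv}(u)}s^{\operatorname{inv}(\bar u)}F(\bar u),\qquad j=|u|.\tag{3}$$

For $|w|=n\ge2$, the equations $(G*F)(w)=(G*F)(\bar w)=0$ determine $F(w)$ and $F(\bar w)$ from shorter words. The determinant of this system is $1-(xs)^{\binom n2}$.

For example, $F(12)=(1-s)/(1-xs)$ and $F(21)=(1-x)/(1-xs)$. The equations for $123$ and $321$ are

$$F(123)-F(12)+sF(21)-s^3F(321)=0,$$
$$F(321)-F(21)+xF(12)-x^3F(123)=0,$$

and they give

$$F(321)=\frac{(1-x)\left(1-x^3s-x(1+x)(1-s)\right)}{(1-q^2)(1-q^6)}.\tag{4}$$

This is negative in the example of the introduction. For every $c$ it is also negative when $b$ is sufficiently close to $c$, since the second factor of the numerator tends to $-(1-q^2)$.

## 4. Kernel Smoothing and Censoring

A single negative weight might seem harmless for approximation. However, a ranking of many items provides many conditionally independent tests of that weight.

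**Proposition 2** *Suppose $b$ is not attainable from $c$. There are $k$ and $\delta>0$, depending only on $b$ and $c$, such that for each $n\ge k$ some event $S$ satisfies*

$$p_b(S)\ge1-e^{-\delta n},\qquad p_{c,\kappa}(S)\le e^{-\delta n}\quad\text{for all }\kappa.$$

**Proof** Choose a word $w$ of length $k$ with $\mu(w)=-2\eta<0$, and let $\varphi=K^{-1}\mathbf 1_{\{w\}}$. On $k$ items, the mean of $\varphi$ is $K\varphi(\kappa)\ge0$ under $p_{c,\kappa}$, and it is $\mu(w)$ under $p_b$. Extend $\varphi$ to all words of length $k$ through the relative order of their letters.

Cut a ranking of $n$ items into $\lfloor n/k\rfloor$ blocks of $k$ consecutive ranks and a remainder. Condition on the corresponding partial ranking, that is, on the set of items in each block. This fixes the number of discordant pairs between blocks, as in Section 7 of Lebanon and Mao (2008). Under any Mallows model, the orders within the blocks are then independent Mallows rankings with the same inverse scale and the restricted centers.

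Let $S$ be the event that the average of $\varphi$ over the full blocks is at most $-\eta$. Hoeffding's inequality gives both bounds conditionally, and hence unconditionally. ■

**Corollary 1** *Suppose $b$ is not attainable from $c$, and let $n\ge k$.*

*(a) Every mixture of the kernels $p_{c,\kappa}$ is at total variation distance at least $1-2e^{-\delta n}$ from $p_b$.*

*(b) If a signed combination $\sum_\kappa a_\kappa p_{c,\kappa}$ is within $1/2$ of $p_b$ on every event, then $\sum_\kappa|a_\kappa|\ge e^{\delta n}/2-1$.*

*(c) Every stochastic matrix $T$ satisfies $\max_\kappa\|p_{c,\kappa}T-p_{b,\kappa}\|_{\mathrm{TV}}\ge1-2e^{-\delta n}$.*

*If instead $b$ is attainable, then for every $n$ some stochastic matrix $T$ makes the error in (c) zero.*

**Proof** For (a) and (b), evaluate on $S$.

For (c), write $K_c,K_b$ for the two smoothing matrices. Averaging $T$ over relabelings does not increase the error, so assume that $T$ is invariant, and hence doubly stochastic. All rows and columns of the invariant matrix $K_cT-K_b$ have the same $\ell_1$ norm. Its column at $e$ is a mixture of kernels minus $p_b$, so (a) applies.

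If $b$ is attainable, take $T=K_c^{-1}K_b$. This matrix is invariant and its columns are relabelings of $\mu$, so it is stochastic. ■

The estimator of Lebanon and Mao (2008), for partial rankings $C_1,\dots,C_m$ viewed as sets of permutations, is

$$\hat p=\frac1m\sum_{i=1}^m\frac1{|C_i|}\sum_{\kappa\in C_i}p_{c,\kappa}.$$

Part (a) applies to every realization of $\hat p$, even if the censoring, the centers and the nonnegative weights are chosen with knowledge of the population. The last statement of the corollary and part (c) show that attainability is the order of Blackwell (1953) on Mallows noise levels, required for all $n$.

## 5. Wide Kernels and the Exponential Gap

The lower bound follows the positions of items 1 and 2. A certain difference of mixing weights alternates in sign with the distance between these items. A recursion then amplifies this difference without cancellation.

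**Proposition 3** *For all sufficiently small $c$, no $b\in[e^{-1/(2c)},c)$ is attainable from $c$.*

**Proof** Asymptotic notation refers to $c\to0$ and is uniform in $b$. If $b\ge2c/3$, then $1-x^3s\le4c-2b\le8c/3$, whereas $x(1+x)(1-s)\ge(10/3-o(1))c$. So (4) is negative. From now on suppose that $b\le2c/3$ is attainable.

*Step 1: two marked letters.* Mark the letters 1 and 2. Let $f(w)$ be $r$ raised to the number of inversions of $w$ that involve a marked letter. In this proof $g=K^{-1}f$, on each set of letters.

When both marks are present, $f$ is a positive multiple of the average of $r^{\operatorname{inv}}$ over relabelings of the unmarked letters. Hence $g\ge0$. Moreover, $g$ depends only on the positions of the marks, and its uniform average equals that of $f$, which is at most 1. Thus

$$0\le g(w)\le|w|^2.\tag{5}$$

Write $X$ for any unmarked letter, and set

$$g_{12}(y,z)=g(1X^y2X^z),\qquad g_{21}(y,z)=g(2X^y1X^z),\qquad D=r\,g_{12}-g_{21}.$$

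*Step 2: insertion recursions.* Let $v$ have length $n-1$ and contain $\ell\in\{1,2\}$ marks. Let $v^{(p)}$ be obtained by inserting a new unmarked letter after the first $p$ letters of $v$. Equation (1), with the new letter as $U$ and then as $V$, gives

$$\sum_{p=0}^{n-1}q^pg(v^{(p)})=[n]r^\ell g(v),\qquad\sum_{p=0}^{n-1}q^{n-1-p}g(v^{(p)})=[n]g(v).\tag{6}$$

For $v=X^j1$, eliminating the term $p=n-1$ gives $(1-q^{j+1})g(X^{j+1}1)=(r-q^{j+1})g(X^j1)$. The same holds with 2 as the only mark. Therefore

$$g(X^j1)=g(X^j2)=[j+1]\,r^jm_j,\qquad m_j=\frac{(q/r)_j}{(q^2)_j}.\tag{7}$$

For $v=1X^y2X^z$ or $v=2X^y1X^z$, subtract $q^{n-1}$ times the first equation of (6) from the second. The term $p=0$ disappears. Both $g_{12}$ and $g_{21}$ satisfy the resulting linear relation, and so does $D$. With $n=y+z+3$, it reads

$$[z+1](1-q^{n+y+1})D(y,z+1)=[n](1-r^2q^{n-1})D(y,z)-q^{z+1}[y+1](1-q^{y+2})D(y+1,z).\tag{8}$$

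*Step 3: alternating signs.* Apply (2) to $1X^y2$ and to $2X^y1$, and put $\sigma=\sigma_{y+2}$. Consider the split after $j+1$ letters, for $0\le j\le y$. The number of inversions that involve a mark and cross the split is $j$ for the first word and $j+1$ for the second. By (7),

$$g_{12}(y,0)+\sigma g_{21}(y,0)=R_y,\qquad g_{21}(y,0)+\sigma g_{12}(y,0)=rR_y,$$

where

$$R_y=[y+1][y+2]\,r^y\sum_{j=0}^y(-r)^jq^{\binom{j+1}2}\binom yj_qm_jm_{y-j}.\tag{9}$$

Solving these two equations gives

$$g_{12}(y,0)=\frac{1-\sigma r}{1-\sigma^2}R_y,\qquad D(y,0)=\frac{\sigma(1-r^2)}{1-\sigma^2}R_y.$$

The first formula and (5) force $R_y\ge0$. The second then gives $(-1)^yD(y,0)\ge0$ for every $y$.

By (8) and induction on $z$, we have $(-1)^yD(y,z)\ge0$ for all $y,z$. The two terms on the right of (8) therefore never cancel. Dropping the second one yields

$$|D(y,Z)|\ge(1-r^2)\,q^{\binom{y+2}2}R_y\prod_{z=0}^{Z-1}\frac{(1-q^{y+z+3})(1-q^{y+z+2})}{(1-q^{z+1})(1-q^{2y+z+4})}.\tag{10}$$

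*Step 4: a lower bound on $R_y$.* Choose an even $y$ with $y=3/(4c)+O(1)$. By the infinite $q$-binomial theorem, $m_j=\mathsf E\,\xi^j$, where

$$\mathsf P(\xi=q^k)=P_0\frac{(qr)_k}{(q)_k}(q/r)^k\quad(k\ge0),\qquad P_0=\frac{(q/r)_\infty}{(q^2)_\infty}.$$

Let $\xi'$ be an independent copy of $\xi$. The finite $q$-binomial theorem turns (9) into

$$R_y=[y+1][y+2]\,r^y\;\mathsf E\prod_{l=1}^y(\xi'-rq^l\xi).$$

Since $y$ is even, the product can be negative only if $rq^y\xi<\xi'<rq\xi$. In that case its absolute value is at most $(1-q^y)^y\le0.6^y$. On the event $\{\xi'=1,\ \xi\le1/y\}$ the product is at least $1/4$.

To bound the probability of this event, note that $q^{k+1}/r\le q^k$ gives $P_0\ge(1-q/r)(1-q)=\Omega(c^2)$. Also $\mathsf P(\xi=q^k)\ge P_0q^k$. Taking the least $k$ with $q^k\le1/y$ shows that the event has probability at least $P_0^2q/y=\Omega(c^5)$. As $r^y=\Omega(1)$, we conclude that $R_y=\Omega(c^5)$.

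*Step 5: amplification.* Take $Z=\lceil c^{-2}\rceil$. The infinite version of the product in (10) equals $\binom{2y+3}{y+1}_q$. The omitted factors multiply to $1+o(1)$, because $\sum_{z\ge Z}q^z=o(1)$. Comparing sums with integrals,

$$c\log\left(q^{\binom{y+2}2}\binom{2y+3}{y+1}_q\right)\longrightarrow-\frac9{32}+\int_0^{3/2}\log(1-e^{-t})\,dt-2\int_0^{3/4}\log(1-e^{-t})\,dt.$$

The limit equals $-\frac9{32}+2\int_0^{3/4}\log(1+e^{-t})\,dt$. By convexity it is at least $-\frac9{32}+\frac32\log(1+e^{-3/8})>0.503$.

On the other hand, (5) gives $|D(y,Z)|=O(c^{-4})$. Hence (10) implies

$$b\le1-r^2=O\!\left(c^{-9}e^{-0.503/c}\right),$$

which is less than $e^{-1/(2c)}$ for small $c$. ■

The exponential scale in Proposition 3 is the correct one. The construction uses Propositions 7 and 8 of Appendix A. The first bounds $K^{-1}$ on functions of a few letters, independently of $n$. The second shows that positivity survives a small change in the $*$-inverse.

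**Proposition 4** *For every $c>0$, each $b\in[0,e^{-6-58/c}]$ is attainable from $c$.*

**Proof** Expand

$$r^{\operatorname{inv}(w)}=\prod_{i<j}\bigl(1-(1-r)\mathbf 1\{j\text{ precedes }i\text{ in }w\}\bigr).$$

A product of $l$ indicators depends on the positions of at most $2l$ letters. By Proposition 7, the function $g=K^{-1}r^{\operatorname{inv}}$ satisfies

$$|g(u)-1|\le\bigl(1+4\Gamma^{28}(1-r)\bigr)^{\binom{|u|}2}-1.$$

Put $\lambda=(1+4\Gamma^{28}(1-r))/r$. Then $|r^{-\operatorname{inv}(u)}g(\bar u)-1|\le\lambda^{\binom{|u|}2}-1$. Our assumption gives $b\le\Gamma^{-35}/320$, so

$$\lambda-1\le10b\,\Gamma^{28}\le\Gamma^{-7}/32.$$

Divide $F(w)$ and $G(w)$ by $(1-q)^{|w|}$, which preserves their signs and keeps them $*$-inverse. We compare the rescaled functions with their values at $r=1$, namely

$$F_0(w)=1/(q)_{|w|},\qquad G_0(w)=(-1)^{|w|}q^{\binom{|w|}2}/(q)_{|w|}.$$

Here $F_0\le\Gamma$ increases with length, and the ratio $\rho$ of Proposition 8 is $\rho(w)=1/(1-q^{|w|})$. So conditions (i) and (ii) of that proposition hold with $C=\Gamma$, $L=1$ and $\omega=q$.

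By (3), $\Delta_1=0$ and $\Delta_j\le\Gamma q^{\binom j2}(\lambda^{\binom j2}-1)$. Note that $j-1\le\binom j2$, that $1-\sqrt q\ge1/(2\Gamma)$, and that $\lambda-1\le(1-\sqrt q)/2$. Therefore

$$\Gamma^2\sum_{j\ge1}q^{-(j-1)/2}\Delta_j\le\Gamma^3\sum_{i\ge1}q^{i/2}(\lambda^i-1)\le\frac{2\Gamma^3(\lambda-1)}{(1-\sqrt q)^2}\le(1-\sqrt q)^2.$$

This is condition (iii), so $F>0$. ■

## 6. Narrow Kernels and the Partial Theta Function

As $c\to\infty$, the parameter $s\le e^{-c}$ tends to zero, while $x=e^{-(c-b)}$ records the gap. The recursion of Section 3 defines $F$ and $G$ for all $(x,s)\in[0,1)^2$, continuously on each fixed word. In this section $F_0,G_0$ denote their values at $s=0$.

At $s=0$, Equation (3) vanishes unless $u$ is decreasing. It follows that $F_0=1$ on increasing words, and that $G_0(u)=(-1)^{|u|}x^{\binom{|u|}2}$ on decreasing words. Inverting $G_0$ gives

$$F_0(w)=\prod_iA_{k_i}(x),\tag{11}$$

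where the $k_i$ are the lengths of the maximal decreasing runs of $w$, and

$$A(t)=\sum_{k\ge0}A_k(x)t^k=\frac1{\theta_x(t)},\qquad\theta_x(t)=\sum_{j\ge0}(-t)^jx^{\binom j2}.$$

The partial theta function $\theta_x$ is entire of order zero. We use the following theorem of Katkova et al. (2003); see also Kostov and Shapiro (2013). There is a constant $\Lambda=3.2336\ldots$ such that, for $0<x<1$, the following are equivalent:

- $x\le1/\Lambda$;
- all zeros of $\theta_x$ are real;
- $\theta_x(t)\le0$ for some $t\in(1,1/x)$.

Their statement concerns $\sum_jz^ja^{-j^2}$, which is $\theta_x(t)$ with $x=a^{-2}$ and $z=-at$.

**Proposition 5** *(a) If $1/\Lambda<x<1$, then $A_k(x)<0$ for some $k$.*

*(b) Fix $x_1<1/\Lambda$. For $0\le x\le x_1$, let $t_1$ be the smallest zero of $\theta_x$, and let $\alpha_k=t_1^kA_k(x)$. Then $\alpha_k$ is nondecreasing from $\alpha_0=1$ to a limit $\alpha_\infty$. Uniformly in $x$, both $t_1$ and $\alpha_\infty$ are bounded, and $\alpha_\infty-\alpha_k=O(\omega^k)$ for some $\omega<1$.*

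**Proof** The identity $\theta_x(t)=1-t\theta_x(xt)$ gives

$$\phi(t):=A(xt)-t=\theta_x(t)A(xt).\tag{12}$$

(a) Suppose that $0<x<1$ and all $A_k\ge0$. The function $\theta_x$ has zeros, so the radius of convergence $t_1$ of $A$ is finite. By Pringsheim's theorem, $t_1$ is itself a zero. Thus $\phi$ is positive on $[0,t_1)$ and vanishes at $t_1$, so $\phi'(t_1)\le0$.

Since $A_1=1$ and $A_2=1-x$,

$$0=\phi(t_1)\ge1-(1-x)t_1+(1-x)x^2t_1^2.$$

This forces $t_1>1$. The discriminant must be nonnegative, so $4x^2\le1-x$ and hence $x<0.4$. Next,

$$0\le\phi(t_1)-t_1\phi'(t_1)=1-\sum_{k\ge2}(k-1)A_k(xt_1)^k.$$

As $A_3=1-2x+x^3$, we have $A_2+2A_3=3-5x+2x^3>1$. Hence $xt_1<1$. So $\theta_x$ vanishes in $(1,1/x)$, which implies $x\le1/\Lambda$.

(b) For $0<x\le x_1$, the zeros $t_1\le t_2\le\cdots$ are real and positive, and $\theta_x(t)=\prod_i(1-t/t_i)$. In particular all $A_k>0$.

We check that $t_1$ is simple. By (12) and the strict convexity of $\phi$, a multiple zero at $t_1$ would be double, with $\theta_x''(t_1)>0$. Since $2x\,\partial_x\theta_x=t^2\theta_x''$, a slight increase of $x$ would make $\theta_x$ positive on a fixed real neighborhood of $t_1$. By Hurwitz's theorem there would then be nonreal zeros, contradicting $x<1/\Lambda$.

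The function

$$H_x(t)=\frac{1-t}{\theta_x(t_1t)}=\prod_{i\ge2}(1-t\,t_1/t_i)^{-1}$$

has nonnegative coefficients, whose partial sums are the $\alpha_k$. At $x=0$ we have $t_1=1$ and $H_0=1$. By Hurwitz's theorem and compactness, $t_1$ is continuous on $[0,x_1]$, and the functions $H_x$ are analytic and uniformly bounded on a common disk $|t|\le1/\omega$ with $\omega<1$. Cauchy's estimate completes the proof. ■

It remains to pass from $s=0$ to small positive $s$, for all $n$ at once.

**Proposition 6** *For every $\varepsilon>0$ there is a $c_0$ such that the following holds for $c\ge c_0$ and $0\le b<c$. The value $b$ is attainable from $c$ if $c-b\ge\log\Lambda+\varepsilon$, and it is not attainable if $c-b\le\log\Lambda-\varepsilon$.*

**Proof** Suppose first that $e^\varepsilon/\Lambda\le x<1$. If $x\ge0.7$ and $s\le0.1$, then (4) is negative. For each $x\in[e^\varepsilon/\Lambda,0.7]$, Proposition 5(a) and (11) provide a decreasing word on which $F_0<0$. By continuity, $F$ is negative on that word in a neighborhood of $(x,0)$. Finitely many of these neighborhoods cover the interval, so $b$ is not attainable once $c$ is large.

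Now let $x\le x_1=e^{-\varepsilon}/\Lambda$. We apply Proposition 8 to $F_0(w)=t_1^{-|w|}\prod_i\alpha_{k_i}$, and verify its conditions uniformly in $x$.

For (i), every run of $u$ or $v$ is a run of $uyv$, except possibly the last run of $u$ and the first run of $v$. Since $1\le\alpha_k\le\alpha_\infty$,

$$F_0(u)F_0(v)\le\alpha_\infty^2t_1^{|y|}F_0(uyv).$$

For (ii), we have $\rho(w)=\alpha_k/(t_1\alpha_{k-1})$, where $k$ is the length of the first run of $w$. If $u$ is a nonempty prefix of $w$, their first runs either coincide or both have length at least $|u|$. Hence $\rho(w)/\rho(u)=1+O(\omega^{|u|})$.

For (iii), assume $s\le1/3$, and note that $x<1/3$. Let $M_n$ be the maximum of $|F|$ on words of length $n$. For $n\ge2$, Equation (3) and $(G*F)(w)=0$ give

$$M_n\le\tfrac32\sum_{j=1}^{n-1}M_jM_{n-j}.$$

Comparison with the Catalan recursion yields $M_n\le6^{n-1}$. Consequently $\Delta_j\le2\cdot6^j3^{-\binom j2}$. For each fixed $j$, continuity gives $\Delta_j\to0$ as $s\to0$, uniformly in $x\le x_1$. By dominated convergence, (iii) holds for all sufficiently small $s$. Hence $F>0$. ■

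## 7. Discussion

At a fixed bandwidth, the bias of Mallows kernel smoothing cannot in general be removed by any choice of nonnegative weights, centers or censoring. For small $c$, this is so even for a population whose probabilities at neighboring permutations differ by a factor of only $1+O(e^{-1/(2c)})$. Censoring can reduce variance, but inside the gaps found here it cannot reproduce a wider kernel, even approximately, once $n$ is large.

These statements concern total variation on full rankings, with $b$ and $c$ fixed as $n$ grows. They are compatible with the pointwise consistency result of Lebanon and Mao (2008), in which $c\to\infty$. We have not determined the best constant in the exponential gap, which lies between $1/2$ and $58$. We also do not know whether the attainable values form an interval for every $c$.

## Appendix A. Stability Issues

**Proposition 7** *If $f$ depends only on the positions of $\ell\ge1$ marked letters, then $\|K^{-1}f\|_\infty\le(2\Gamma^{14})^\ell\|f\|_\infty$, whatever the total number of letters.*

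**Proof** Let $N_\ell$ be the best constant. The function $g=K^{-1}f$ also depends only on the positions of the marks. Say that a word has type $(a,z)$ if it has $a$ letters before its first mark and $z$ letters after its last mark. Let $B(a,z)$ be the supremum of $|g(w)|$ over all lengths, all $f$ with $\ell$ marks and $\|f\|_\infty\le1$, and all $w$ of that type.

If $\ell=1$, a word of type $(0,0)$ is a single letter, so $B(0,0)=1$. If $\ell\ge2$, every proper split of such a word leaves $i$ marks on one side and $\ell-i$ on the other, with $0<i<\ell$. For that split, $|g_{U,V}|\le N_iN_{\ell-i}$. Also

$$\sum_jq^{\binom j2}\binom nj_q\le\sum_{j\ge0}\frac{q^{\binom j2}}{(q)_j}=\prod_{j\ge0}(1+q^j)\le2\Gamma.$$

Applying (2) to $w$ and $\bar w$, and using $1-|\sigma_n|\ge1/\Gamma$, we obtain

$$B(0,0)\le2\Gamma^2\max_{0<i<\ell}N_iN_{\ell-i}.$$

Now let $w$ have length $n$ and type $(a+1,z)$. Delete its first letter to get $v$, and let $v^{(p)}$ be obtained by reinserting that letter after $p$ letters. These words fall into three groups.

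- For $p\le a$, we have $g(v^{(p)})=g(w)$.
- For $a<p<n-1-z$, the word $v^{(p)}$ has type $(a,z)$.
- For $p\ge n-1-z$, the values $g(v^{(p)})$ are all equal.

By (1), both $\sum_pq^pg(v^{(p)})$ and $\sum_pq^{n-1-p}g(v^{(p)})$ are at most $[n]B(a,z)$ in absolute value. Subtract $q^{n-1-z}$ times the second sum from the first, noting that $q^{n-1-z}\le q^{a+1}$. The third group cancels.

With $\tau=2n-2-a-z\ge n$, the coefficient of $g(w)$ is $[a+1](1-q^\tau)$. A term in the second group has coefficient $q^p(1-q^{2n-2-z-2p})$, which lies between $0$ and $q^p(1-q^\tau)$. Since $[n]/(1-q^\tau)\le1/(1-q)$,

$$B(a+1,z)\le\frac{1+2q^{a+1}}{1-q^{a+1}}B(a,z)\le(1-q^{a+1})^{-3}B(a,z).$$

Reversal gives the same bound in $z$, so $N_\ell\le\Gamma^6B(0,0)$. Thus $N_1\le\Gamma^6$, and $N_\ell\le2\Gamma^8\max_iN_iN_{\ell-i}$ for $\ell\ge2$. By induction, $2\Gamma^8N_\ell\le(2\Gamma^{14})^\ell$. ■

For a nonempty word $w$, let $w^-$ denote $w$ without its first letter.

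**Proposition 8** *Let $F_0>0$ and $F$ be functions on words that equal 1 at the empty word, with $*$-inverses $G_0$ and $G$. Put*

$$\rho(w)=F_0(w)/F_0(w^-),\qquad\Delta_j=\sup_{|y|=j}|G_0(y)-G(y)|.$$

*Suppose that, for some $C,L\ge1$ and $0<\omega<1$,*

*(i) $F_0(u)F_0(v)\le CL^{|y|}F_0(uyv)$ for every word $uyv$;*

*(ii) $|1-\rho(w)/\rho(u)|\le C\omega^{|u|}$ whenever $u$ is a nonempty prefix of $w$;*

*(iii) $C^2\sum_{j\ge1}L^j\omega^{-(j-1)/2}\Delta_j\le(1-\sqrt\omega)^2$.*

*Then $F>0$ on all words.*

**Proof** Let $Y=F/F_0$, the pointwise ratio. The identity $F=F_0+F_0*(G_0-G)*F$ reads

$$Y(w)=1+\sum_{w=uyv,\ |y|\ge1}\frac{F_0(u)F_0(v)}{F_0(w)}\,(G_0-G)(y)\,Y(v).$$

Subtract the same identity for $w^-$. Terms with $u$ empty are unchanged, and each remaining term is multiplied by $1-\rho(w)/\rho(u)$.

We show by induction on $|w|\ge1$ that $Y(w)\ge\sqrt\omega\,Y(w^-)>0$, starting from the value 1 at the empty word. Each $v$ in the sum is a suffix of $w^-$, so the induction hypothesis gives $0<Y(v)\le\omega^{-(|u|+|y|-1)/2}Y(w^-)$. Conditions (i)–(iii) now yield

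$$|Y(w)-Y(w^-)|\le C^2\,Y(w^-)\sum_{i\ge0}\omega^{i/2}\sum_{j\ge1}L^j\omega^{-(j-1)/2}\Delta_j\le(1-\sqrt\omega)\,Y(w^-).$$

This completes the induction. ■

## References

D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24:265–272, 1953.

M. Bożejko and R. Speicher. An example of a generalized Brownian motion. *Communications in Mathematical Physics*, 137:519–531, 1991.

M. Bożejko and R. Speicher. Completely positive maps on Coxeter groups, deformed commutation relations, and operator spaces. *Mathematische Annalen*, 300:97–120, 1994.

G. Duchamp, A. Klyachko, D. Krob, and J.-Y. Thibon. Noncommutative symmetric functions III: Deformations of Cauchy and convolution algebras. *Discrete Mathematics and Theoretical Computer Science*, 1:159–216, 1997.

G. Gasper and M. Rahman. *Basic Hypergeometric Series*. Cambridge University Press, second edition, 2004.

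O. M. Katkova, T. Lobova, and A. M. Vishnyakova. On power series having sections with only real zeros. *Computational Methods and Function Theory*, 3:425–441, 2003.

R. Kondor and M. Barbosa. Ranking with kernels in Fourier space. In *Conference on Learning Theory*, 2010.

V. P. Kostov and B. Shapiro. Hardy–Petrovitch–Hutchinson's problem and partial theta function. *Duke Mathematical Journal*, 162:825–861, 2013.

G. Lebanon and Y. Mao. Non-parametric modeling of partially ranked data. *Journal of Machine Learning Research*, 9:2401–2429, 2008.

A. Liu and A. Moitra. Efficiently learning mixtures of Mallows models. In *IEEE Symposium on Foundations of Computer Science*, 2018.

C. L. Mallows. Non-null ranking models. *Biometrika*, 44:114–130, 1957.

C. Mao and Y. Wu. Learning mixtures of permutations: Groups of pairwise comparisons and combinatorial method of moments. *Annals of Statistics*, 50:2231–2255, 2022.

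S. Meljanac and D. Svrtan. Study of Gram matrices in Fock representation of multiparametric canonical commutation relations, extended Zagier's conjecture, hyperplane arrangements and quantum groups. *Mathematical Communications*, 1:1–24, 1996.

D. Zagier. Realizability of a model in infinite statistics. *Communications in Mathematical Physics*, 147:199–210, 1992.
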